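# An Ω(√w) lower bound on the min-cut max-flow ratio in networks of treewidth w

Claude

*Autonomous unpublished manuscript*

## Abstract

It is shown that in undirected networks of treewidth w, the minimum cut ratio can exceed the maximum concurrent flow by a factor of Ω(√w). This improves exponentially on the Ω(log w) bound given by expanders. Hence the O(log k) bound for k commodities has no logarithmic analogue in terms of treewidth or the size of an excluded minor. For every fixed ε > 0, in the range (log k)^{1+ε} ≤ w ≤ k, the worst case ratio is determined up to a constant factor: it is Θ(√(log w · log k)). The construction also shows that the O(√(log λ · log n)) distortion bound for embedding n-point metrics of doubling constant λ into ℓ₁ is tight, for all λ between an absolute constant and n.

## 1 Introduction

**Multicommodity flow.** A concurrent flow instance consists of a connected undirected graph G, positive edge capacities c(e), and k commodities (s_i, t_i) with demands D_i. The maximum concurrent flow f is the largest number such that fD_i units of every commodity i can be routed at once. The minimum cut ratio R is the smallest ratio of the capacity of a cut to the demand that it separates. Always f ≤ R. Aumann and Rabani [3], and Linial, London, and Rabinovich [18], proved that R = O(log k) · f. Expanders show that this is tight [17].

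The treewidth of an expander is proportional to its size, so these examples leave open what happens in networks with small separators. Let γ(w, k) be the supremum of R/f over instances with at most k commodities in networks of treewidth at most w. Expanders give γ(w, k) = Ω(log w) for k ≥ w, and we know of no earlier lower bound of larger order.

There is good reason to expect that log w is the truth. It is the right order for uniform and product demands [6], for the min-multicut max-throughput ratio [8], and for padded decompositions, even in graphs that only exclude a clique minor of size w [7].

**Our results.** We show that this expectation is false. Logarithms are to base 2, and 2 ≤ w ≤ k.

1. If log k ≥ w, then γ(w, k) = Ω(√w). Consequently the ratio can be Ω(√h) in networks with no K_h minor. It can also be Ω(p^{1/4}) in networks of pathwidth p.
2. If w ≥ (log k)^{1+ε}, for a fixed ε > 0, then γ(w, k) = Θ(√(log w · log k)). The upper bound follows from known results [7, 13], and the lower bound is new. The case w = k is the theorem of [3, 18] together with its tightness.
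3. For all n ≥ λ ≥ λ₀, where λ₀ is an absolute constant, some metric space with at most n points and doubling constant at most λ requires distortion Ω(√(log λ · log n)) in ℓ₁. This matches the upper bound of [13].

We do not prove a matching upper bound in terms of w alone. When k is unrestricted, the ratio may be larger than √w.

Here is an outline of the proof. The network is made of many copies of a planar grid, called sheets. They are glued along small figures, called frames, at each of T scales. Demands join corresponding points of different sheets. A cut colors each sheet black and white, and its capacity is the average length of the boundary between the colors.

Suppose that two sheets agree on a frame but disagree at a point p inside it. Consider the lines through p. If such a line meets the frame in the same color on both sides of p, then in one of the two sheets it carries a short interval of the other color. The total contribution of short intervals, summed over all scales, is bounded by a constant times the boundary length. On the other hand, only an O(ε) fraction of the points p have less than an ε fraction of such lines.

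It follows that a cut separates demand at most O(εT + 1/ε) times its capacity, which is O(√T) for the best ε. A flow, in contrast, pays separately for each of the T scales. The grid can be contracted to treewidth O(T) while losing only a constant factor in the flow bound. Indexing the sheets at each scale by an expander gains a further factor, logarithmic in the size of the expander.

**Related work.** Gupta, Newman, Rabinovich, and Sinclair [9] conjectured that R/f is bounded in every proper minor-closed family. A proof for planar graphs has recently been announced [20]. Our results are consistent with the conjecture, and show that the bound must grow at least polynomially with the size of the excluded minor.

For pathwidth p, Lee and Sidiropoulos [16] proved that the ratio is bounded, and Abraham, Filtser, Gupta, and Neiman [1] proved the bound O(√p). Rao [21] obtained O(√log n) for n-vertex graphs with a fixed excluded minor. Krauthgamer, Lee, Mendel, and Naor [13] sharpened the dependence on the quality of the underlying decompositions by their method of measured descent.

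Jaffe, Lee, and Moharrami [12] showed that measured descent is optimal for embeddings into L_p with p > 1. We borrow from them the idea of placing an expander at every scale. For ℓ₁, tightness was known at the two ends of the range of λ: for expanders [3, 18], and for constant λ by the work of Naor and Young on the Heisenberg group [19].

The closest construction to ours is that of Lee and Sidiropoulos [15]. They glue copies of squares recursively and obtain doubling metrics that need distortion Ω(√(log n / log log n)) in ℓ₁. Glued planar sheets and the use of random lines come from their paper. Testing cuts for monotonicity along lines goes back to [4, 5, 14]. Section 2 gives a short argument of this kind that loses only a constant factor.

Our contraction is the portal technique of Arora [2] and Talwar [22]. Talwar approximates doubling metrics by graphs whose treewidth is polylogarithmic in the aspect ratio. Applied to [15] or [19], his theorem already points to a polynomial dependence on treewidth, with a smaller exponent. We have not seen this consequence recorded.

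## 2 Cuts in the Plane

Unless stated otherwise, implicit constants are absolute.

A *picture* is a 2-coloring F of the integer points of [0, N]². We extend it by giving the half-open unit square centered at each integer point the color of that point. Let per(F) be the number of adjacent pairs of integer points with different colors. Thus the boundary between the colors consists of per(F) unit segments.

We describe a line by its direction θ ∈ [0, π) and its signed distance t from the origin, and use the measure dθ dt. The lines that meet a segment of length x have measure 2x.

A *run* on a line is a maximal interval of one color that has a color change at both ends. For a point p and ρ > 0, let s_ρ^F(p) be the measure of the set of directions in which p lies in a run of length at most ρ.

**Fact 1** *If ρ₁, …, ρ_T > 0 and ρ_b ≥ 2ρ_{b+1} for all b < T, then*

$$\sum_{b=1}^T \frac1{\rho_b}\int s^F_{\rho_b}(p)\,dp\;\le\;4\,\mathrm{per}(F).$$

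**Proof.** By Fubini's theorem, ∫ s_ρ^F is the integral, over all lines, of the total length of the runs of length at most ρ. A run of length x therefore contributes Σ_{b: ρ_b ≥ x} x/ρ_b ≤ 2. On almost every line, the number of runs is at most the number of boundary segments that the line meets. The integral of the latter number is 2 per(F). ∎

The *unit frame* is the union of the four segments

$$\{\pm1\}\times[-50,50]\qquad\text{and}\qquad[-50,50]\times\{\pm1\}.$$

We call them its left, right, bottom and top sides. Its *core* is [−1/2, 1/2]², and its *bounding square* is [−50, 50]². A frame of scale a is obtained by scaling by a and translating.

Fix a 2-coloring of a frame, with finitely many color changes on each side. Let p be a point of the core. A direction is *decided* at p if the line through p in that direction contains two frame points of the same color, on opposite sides of p. The point p is *ε-ambiguous* if its decided directions have measure at most ε.

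For example, if the coloring comes from a half-plane whose edge crosses the core, the ambiguous points lie in a strip of width O(ε). The next lemma says that no coloring does much better.

**Lemma 2** *There is a constant ε₀ > 0 such that the following hold for all 0 < ε ≤ ε₀ and every such coloring of the unit frame.*

*(a) The ε-ambiguous points have area O(ε).*

*(b) If there is an ε-ambiguous point, then the lines containing two frame points of different colors have measure Ω(1).*

**Proof.** Let g(u) be the color of (−1, u), and let h(v) be the color of (1, v). For p = (x, y) in the core, put κ = (1 − x)/(1 + x) ∈ [1/3, 3]. The line through (−1, u) and p meets the right side at height

$$v=(1+\kappa)y-\kappa u .$$

If |u| ≤ 16, then |v| ≤ 50, and |du/dθ| is bounded by a constant. Hence, if p is ε-ambiguous,

$$g(u)\ne h\big((1+\kappa)y-\kappa u\big)\quad\text{for all }|u|\le16\text{ outside a set of measure }C_1\varepsilon, \tag{1}$$

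where C₁ is a constant. Put η = 2C₁ε.

*Claim.* Suppose that the ε-ambiguous points on some vertical line have measure μ ≥ 3000η. Then g is constant on [−4, 4] outside a set of measure 1/20.

To prove the claim, fix one ambiguous point (x, y) on this line. For any ambiguous point (x, y′), put τ = (1 + 1/κ)(y′ − y). These numbers τ form a set Λ ⊂ [−4, 4] of measure at least μ. We have

$$(1+\kappa)y'-\kappa(u+\tau)=(1+\kappa)y-\kappa u .$$

There are only two colors, so two applications of (1) give, for every τ ∈ Λ,

$$g(u+\tau)=g(u)\quad\text{for all }|u|\le12\text{ outside a set of measure }\eta . \tag{2}$$

For |t| ≤ 12, let φ(t) be the measure of {u ∈ [−4, 4] : g(u + t) ≠ g(u)}. The function φ is continuous, and φ(0) = 0. By (2),

$$|\varphi(t+\tau)-\varphi(t)|\le\eta\qquad\text{for }|t|\le8,\ \tau\in\Lambda .$$

Let φ* be the maximum of φ on [−8, 8], and let J = ⌊φ*/(3η)⌋. By continuity there are t₀, …, t_J ∈ [−8, 8] with φ(t_j) = 3jη. On t_j + Λ the function φ is within η of 3jη, so these J + 1 sets are disjoint. They lie in [−12, 12]. Therefore (J + 1)μ ≤ 24, and φ* ≤ 72η/μ.

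Let m ≤ 4 be the measure of the less frequent color of g on [−4, 4]. Counting the pairs in [−4, 4]² with different colors gives

$$8m\le 2m(8-m)\le\int_{-8}^{8}\varphi(t)\,dt\le16\varphi^* .$$

Thus m ≤ 144η/μ < 1/20, which proves the claim.

Now suppose that the ambiguous points have measure at least 3000η both on some vertical line and on some horizontal line. By the claim and the symmetries of the frame, each of the left, top and bottom sides has a single color on its part with coordinate in [−4, 4], outside a set of measure 1/20. Two of these three colors are equal.

Let p be any point of the core. A line through p whose slope has absolute value in [1/2, 1] meets all three sides within those parts. If the slope is positive, then p separates the top intersection from the other two. If it is negative, then p separates the left intersection from the bottom one.

So there is an interval of directions, of length π/4 − arctan(1/2) > 0.32, in which p lies between the two sides with equal colors. The point p is at distance at least 1/2 from each side. The exceptional set of a side therefore accounts for directions of measure at most 2/20. Hence the decided directions at p have measure more than 0.12. If ε₀ ≤ 0.1, no point is ambiguous, a contradiction.

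Thus either all vertical lines or all horizontal lines meet the ambiguous set in measure less than 3000η. Integration gives (a).

For (b), let (x, y) be ambiguous. Choose u and u′ independently and uniformly in [−1, 1], and put v = (1 + κ)y − κu′. Then g(u) = g(u′) with probability at least 1/2. By (1), if ε₀ is small enough, g(u′) ≠ h(v) with probability at least 0.9. So g(u) ≠ h(v) with probability at least 0.4.

The pair (u, v) is uniform in a rectangle of area at least 4/3 inside [−5, 5]². On that square, the measure on lines through (−1, u) and (1, v) has density bounded below with respect to du dv. This proves (b). ∎

**Lemma 3** *Consider frames of scale a whose bounding squares are disjoint and lie in [0, N]². Let F and F′ be pictures that agree on all these frames. Let U be the set of points of the cores at which they disagree. Then, for 0 < ε ≤ ε₀ and ρ ≥ 150a,*

$$\mathrm{area}(U)\;\le\;O(\varepsilon a)\,\mathrm{per}(F)+\frac1\varepsilon\int\big(s^F_\rho(p)+s^{F'}_\rho(p)\big)\,dp .$$

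**Proof.** Suppose that a frame has an ε-ambiguous point. By Lemma 2(b), lines of measure Ω(a) cross the boundary of F inside its bounding square. That square therefore contains boundary of length Ω(a). So there are O(per(F)/a) such frames. By Lemma 2(a), the ambiguous points of all the frames together have area O(εa) per(F).

Now let p ∈ U be a point that is not ambiguous, and take a direction decided at p. One of the two pictures gives p the color opposite to that of the two frame points. In that picture, p lies in a run of length at most 150a. Hence s_ρ^F(p) + s_ρ^{F′}(p) ≥ ε. Integrating over such p gives the second term. ∎

## 3 Min-Cut-Ratio Max-Concurrent-Flow

Fix integers d, T ≥ 1. We construct an instance of treewidth 2^{O(d)}T in which R/f = Ω(d√T).

**The expander.** Let X be a Δ-regular expander with between Δ^{d+2} and 2^{O(d)} vertices. Here Δ ≥ 3 is a constant, and every set S of at most half the vertices has Ω(|S|) outgoing edges (see [11]). At least half of the ordered pairs of vertices of X are at distance greater than d.

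Let Z be the set of oriented edges of X. For ζ, ζ′ ∈ Z, write ζ ∼₁ ζ′ if they have the same tail. Write ζ ∼₂ ζ′ if they have the same underlying edge.

Consider any 2-coloring of Z. Let q_i be the probability that a uniform ζ and a uniform ζ′ ∼_i ζ have different colors. Then, for independent uniform ζ and ζ′,

$$\Pr[\zeta\text{ and }\zeta'\text{ have different colors}]=O(q_1+q_2). \tag{3}$$

To see this, give each vertex the color of one fixed outgoing edge. A uniform ζ differs in color from its tail with probability at most Δq₁. So the vertex coloring cuts at most a 2Δq₁ + 2q₂ fraction of the edges. By expansion, two independent vertices have different colors with probability O(q₁ + q₂), and (3) follows.

**Cells and frames.** Put

$$M=150000\,d,\qquad N=M^T,\qquad r_b=M^{T-b}\quad(0\le b\le T).$$

The horizontal and vertical lines at multiples of r_b divide [0, N]² into closed squares, called *b-cells*. The *level* of an integer point is the least b for which it lies on one of these lines. Since r_T = 1, every integer point has a level.

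For 1 ≤ b ≤ T, divide each (b − 1)-cell into nine equal squares. Divide the middle one into d × d *blocks* of side 50000r_b. At the center of each block place two frames of level b: one of *type 1* and scale 4r_b, and one of *type 2* and scale 400r_b.

All integer points on these frames have level exactly b. Frames of level b and different types are at ℓ_∞ distance at least 200r_b from each other.

An integer point is *b-central* if it is within ℓ_∞ distance r_b of the center of such a block. Its unit square lies in the cores of both frames of the block. For each b there are Ω(N²) b-central points.

**The network.** Put σ_b = r_b/T. A *patch* of level b is a nonempty set consisting of all integer points of level b in one square

$$[i\sigma_b,(i+1)\sigma_b)\times[j\sigma_b,(j+1)\sigma_b),\qquad i,j\in\mathbb Z .$$

The patch has type 1 or type 2 if it meets a frame of level b of that type. Otherwise it is untyped. No patch has both types.

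For each z = (z₁, …, z_T) ∈ Z^T, take a copy of the grid graph on {0, …, N}², called sheet z. Give each of its edges capacity |Z|^{−T}. Identify point p of sheet z with point p′ of sheet z′ when all of the following hold:

1. The points p and p′ lie in the same patch, of level b say.
2. z_j = z′_j for all j < b.
3. If b ≥ 1, then z_b ∼_i z′_b when the patch has type i, and z_b = z′_b when it is untyped.

This is an equivalence relation. Delete loops, and merge parallel edges by adding their capacities. The result is a connected network G. We write [p, z] for its vertices, and give each vertex the level and type of its patch.

**The demands.** Take any 1 ≤ b ≤ T, any b-central point p, and any ordered pair z, z′ that agree outside coordinate b. Place a demand of

$$\frac1{r_b\,|Z|^{T+1}}$$

between [p, z] and [p, z′], unless these are the same vertex. The numbers of vertices and of commodities are both 2^{O(dT)}.

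**Lemma 4** *G has a tree decomposition of depth less than T whose bags have size 2^{O(d)}T.*

**Proof.** For 0 ≤ b < T, the nodes at depth b are the tuples (Q, z₁, …, z_b), where Q is a b-cell. The parent of a node is obtained by passing to the (b − 1)-cell containing Q and dropping z_b. The bag of a node consists of all vertices [p, z′] such that p ∈ Q, the level of p is at most b + 1, and z′ begins with z₁, …, z_b.

Each grid edge lies in some (T − 1)-cell, so each edge of G lies in a bag.

Consider a vertex of level j. It appears only at depths at least j − 1. If it appears in a non-root bag at depth at least j, it also appears in the parent bag. If j ≥ 1, it appears in exactly one bag at depth j − 1, because its patch lies in the interior of a single (j − 1)-cell and the vertex determines z₁, …, z_{j−1}. So the bags containing it form a subtree.

It remains to count the vertices in a bag. The points on one side of Q, other than the corners, have a common level of at most b. They therefore meet at most T + 1 patches. Each of these patches, and each corner, gives one vertex of the bag.

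The points of level b + 1 in Q lie on fewer than 2M lines. On each line they meet at most MT + 1 patches, and each patch gives at most |Z| vertices. The total is at most

$$4(T+2)+2M(MT+1)|Z|=2^{O(d)}T.\qquad∎$$

**Lemma 5** *The maximum concurrent flow is O(1/(dT)).*

**Proof.** For any nonnegative edge lengths, with shortest path distance dist, comparing the volume used by a flow with the volume available gives

$$f\cdot\sum_i D_i\,\mathrm{dist}(s_i,t_i)\;\le\;\sum_e c(e)\,\mathrm{len}(e). \tag{4}$$

Choose one point in each patch, and call it the position of all vertices of that patch. Let len(e) be the ℓ_∞ distance between the positions of the endpoints of e.

A grid edge between points of levels b and b′ gets length at most 1 + σ_b + σ_{b′}. There are at most 8N²/r_b points of level b, each on at most four grid edges. The capacities of the copies of a grid edge sum to 1. Hence

$$\sum_e c(e)\,\mathrm{len}(e)\le 4N^2+4\sum_{b=0}^T\frac{8N^2}{r_b}\cdot\frac{r_b}{T}=O(N^2). \tag{5}$$

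Next, let p be b-central, and let z, z′ agree outside coordinate b. Suppose that the tails of z_b and z′_b are at distance greater than d in X. We show that every path from [p, z] to [p, z′] has length at least dr_b.

Suppose first that the path visits a vertex of level less than b. The position of that vertex lies on the boundary of a (b − 1)-cell. The point p is at distance at least r_{b−1}/3 = 50000dr_b from all such boundaries, and the position of [p, z] is within r_b of p. The bound follows.

Otherwise, assign to each edge of the path a sheet that it comes from, and follow the b-th coordinate of the sheet from z_b to z′_b. It can change only at a vertex of level b and type i ∈ {1, 2}, and then only within a class of ∼_i.

Merge consecutive changes of the same type, so that the types alternate. A change of type 1 fixes the tail. A change of type 2 moves the tail by at most one step in X. So there are at least d + 1 changes of type 2, and the path passes between the two types at least d times. Each passage has length at least 198r_b, and again the bound follows.

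For each b-central point, the assumption on the tails holds for at least half of the |Z|^{T+1} pairs z, z′. Therefore

$$\sum_i D_i\,\mathrm{dist}(s_i,t_i)\ge\sum_{b=1}^T\Omega(N^2)\cdot\frac1{2r_b}\cdot d\,r_b=\Omega(dTN^2). \tag{6}$$

The lemma follows from (4), (5) and (6). ∎

**Lemma 6** *Every cut separates demand at most O(√T) times its capacity.*

**Proof.** Fix a cut, of capacity K. It gives a picture F_z on each sheet, and K = E_z per(F_z) for uniform z. The demand that it separates is

$$\sum_{b=1}^T\frac1{r_b}\sum_{p\ b\text{-central}}\Pr\big[F_z(p)\ne F_{z'}(p)\big],$$

where z is uniform, and z′ is obtained by choosing coordinate b afresh.

For i = 1, 2, let z^{b,i} be obtained from z by replacing z_b with a uniform member of its ∼_i class. Then z^{b,i} is also uniform. Let U_{b,i} be the set of points in the cores of the frames of level b and type i at which the pictures on sheets z and z^{b,i} disagree.

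Apply (3) with p and all coordinates other than b fixed. The separated demand is then at most

$$O(1)\sum_{b=1}^T\sum_{i=1}^2\frac1{r_b}\,\mathrm E\,\mathrm{area}(U_{b,i}).$$

By the identifications in G, the pictures on sheets z and z^{b,i} agree on all frames of level b and type i. So Lemma 3 applies with ρ_b = 60000r_b. For 0 < ε ≤ ε₀ it bounds the last expression by

$$O(\varepsilon T)\,K+O\!\left(\frac1\varepsilon\right)\mathrm E_z\sum_{b=1}^T\frac1{\rho_b}\int s^{F_z}_{\rho_b}(p)\,dp .$$

By Fact 1 this is O(εT + 1/ε)K. Take ε = ε₀/√T. ∎

Thus R = Ω(1/√T), while f = O(1/(dT)). Together with Lemma 4, this proves:

**Theorem 7** *There is a constant C ≥ 1 such that, for all integers d, T ≥ 1, there is a concurrent flow instance with treewidth at most 2^{Cd}T, with at most 2^{CdT} vertices and commodities, and with R/f ≥ d√T/C.*

It remains to choose the parameters.

**Theorem 8** *Let 2 ≤ w ≤ k, and put L = min{w, log k}. Then*

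$$\Omega\Big(\sqrt{L\log(2w/L)}\Big)\;\le\;\gamma(w,k)\;\le\;O\Big(\sqrt{\log w\cdot\log k}\Big).$$

*In particular:*

*(a) If log k ≥ w, then γ(w, k) = Ω(√w).*

*(b) If w ≥ (log k)^{1+ε}, then γ(w, k) = Θ(√(log w · log k)), with constants depending only on ε > 0.*

*The same statements hold for networks with no K_{w+2} minor in place of networks of treewidth at most w.*

**Proof.** A graph of treewidth at most w has no K_{w+2} minor. So it suffices to prove the lower bound for treewidth and the upper bound for excluded minors. The upper bound is Corollary 12 in the appendix.

For the lower bound, put B = C2^C and

$$d=\max\Big\{1,\Big\lfloor\frac{\log(2w/L)}{2B}\Big\rfloor\Big\},\qquad T=\Big\lfloor\frac{L}{Bd}\Big\rfloor .$$

Since 1 ≤ log w ≤ L, we have log(2w/L) ≤ 2L. If L < B, the claimed bound is a constant, and it follows from γ ≥ 1. Otherwise d ≤ L/B, so T ≥ 1.

We have CdT ≤ L ≤ log k. If d = 1, then 2^{Cd}T ≤ L ≤ w. If d > 1, then 2^{Cd} ≤ 2w/L and T ≤ L/2, so again 2^{Cd}T ≤ w. Theorem 7 therefore gives

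$$\gamma(w,k)=\Omega(d\sqrt T)=\Omega(\sqrt{dL})=\Omega\Big(\sqrt{L\log(2w/L)}\Big).$$

In case (a), L = w. In case (b), L = log k and log(2w/L) ≥ (ε/(1 + ε)) log w. ∎

**Corollary 9** *There are instances of pathwidth at most p with R/f = Ω(p^{1/4}).*

**Proof.** Take d = 1. List the leaves of the decomposition of Lemma 4 in depth-first order. For each leaf, form the union of the bags on its path to the root. This gives a path decomposition of width O(T²), while R/f = Ω(√T). ∎

## 4 Min-Multicut Max-Throughput

In the maximum throughput problem, the total flow of all commodities is maximized. Its cut counterpart is the minimum multicut, the cheapest set of edges whose removal separates every commodity.

In terms of k, the two flow problems behave alike: both worst case ratios are Θ(log k) [3, 10, 18]. In terms of the network, they can be exponentially far apart. Friedrich, Issac, Kumar, Mallek, and Zeif [8] prove that in treewidth w, the minimum multicut is at most O(log w) times the maximum throughput. With Theorem 8(a), this gives:

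**Corollary 10** *For every w ≥ 2 there is a graph with the following two properties. For all capacities and commodities, the min-multicut max-throughput ratio is O(log w). For some capacities and demands, R/f = Ω(√w).*

So the worst concurrent flow ratio of a graph is not bounded by any polynomial in its worst multicut ratio.

## Appendix: Embeddings of Finite Metric Spaces

Write B(x, ρ) for a closed ball. A finite metric space is *α-padded*, where α ≥ 1, if for every ρ > 0 it has a random partition into clusters of diameter at most ρ such that each ball B(x, ρ/α) lies in a single cluster with probability at least 1/2. This property passes to subspaces. Conroy and Filtser [7] prove that the shortest path metric of every weighted graph with no K_h minor is O(log h)-padded.

We use two standard facts (see [3, 18]). Every finite subset of a Hilbert space embeds isometrically into ℓ₁. Every ℓ₁ distance on a finite set is a nonnegative combination of cut distances.

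The following lemma is the measured descent theorem of Krauthgamer, Lee, Mendel, and Naor, stated for a set of terminals. We include their argument in the form that we need.

**Lemma 11 ([13])** *Let (V, dist) be a finite metric space, and let Y ⊂ V be an α-padded subspace with n ≥ 2 points. There is a map of V into ℓ₁ that expands no distance, and contracts distances within Y by a factor of at most O(α√log n). It can be chosen so that the factor is O(√(α log n)).*

We prove the first bound in detail and then explain the refinement, which is the form stated in [13].

**Proof.** All balls are taken in Y. For each integer j, independently, draw a padded partition P_j with diameter bound 2^j, and mark each cluster independently with probability 1/2.

For an integer 1 ≤ t ≤ log n and u ∈ Y, let R_t(u) be the least radius at which the ball around u has at least 2^t points. The function R_t is positive and 1-Lipschitz. Let W_t consist of the points u whose cluster in P_j is marked, where j = ⌊log(R_t(u)/8)⌋. For v ∈ V put g_t(v) = dist(v, W_t), taking the diameter of V if W_t is empty. The map v ↦ (g_t(v))_t, into a Hilbert space of random vectors, expands distances by at most √log n.

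Let x, y ∈ Y be at distance ρ > 0, labeled so that |B(x, ρ/3)| ≤ |B(y, ρ/3)|. These two balls are disjoint and lie in B(x, 2ρ). So for some t we have ρ/3 < R_t(x) ≤ 2ρ.

Put δ = ρ/(100α). For this t, the points of B(x, δ) use only indices j with ρ/50 < 2^j < 0.26ρ. There are at most four such indices. With probability at least 1/16, the ball B(x, δ) lies in one cluster of each of these partitions. These clusters do not meet B(y, δ), so min{g_t(y), δ} does not depend on their marks.

If they are all marked, then g_t(x) = 0. If none is marked, then g_t(x) ≥ δ. Thus |g_t(x) − g_t(y)| ≥ δ/2 with probability at least 1/256. Rescaling and passing to ℓ₁ gives the first bound.

For the second bound we quote the main theorem of [13], whose embedding is of the same Fréchet type. It gives a random nonempty set W ⊂ Y such that, for all x, y ∈ Y,

$$\Big(\mathrm E\,\big|\mathrm{dist}(x,W)-\mathrm{dist}(y,W)\big|^2\Big)^{1/2}\;\ge\;\frac{\mathrm{dist}(x,y)}{O(\sqrt{\alpha\log n})}.$$

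The map v ↦ dist(v, W) is defined on all of V and expands no distance. Passing to ℓ₁ completes the proof. ∎

**Corollary 12** *For k ≥ 2 commodities in a network with no K_h minor, R/f = O(√(log h · log k)).*

**Proof.** By linear programming duality, some nonzero choice of lengths gives equality in (4). After a small perturbation, the lengths are positive and equality holds up to a factor of 2.

Apply Lemma 11 to the terminals, with α = O(log h). In the resulting ℓ₁ distance, the ratio of the capacity-weighted sum to the demand-weighted sum is O(√(log h · log k)) · f. Write this distance as a nonnegative combination of cuts. One of the cuts has ratio no larger. ∎

We now turn to lower bounds on distortion.

**Theorem 13** *For every w ≥ 2 there is a weighted graph of treewidth at most w whose shortest path metric requires distortion Ω(√w) in ℓ₁.*

**Proof.** Take G with the lengths of Lemma 5. Let ψ be an embedding into ℓ₁ that expands no distance. Summing Lemma 6 over the cuts that make up its distance gives

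$$\sum_iD_i\,\|\psi(s_i)-\psi(t_i)\|_1\le O(\sqrt T)\sum_e c(e)\,\mathrm{len}(e).$$

By (5) and (6), some pair s_i, t_i is contracted by a factor of Ω(d√T). Take d = 1 and T proportional to w. For bounded w there is nothing to prove. ∎

The *doubling constant* of a metric space is the least λ such that every ball can be covered by λ balls of half the radius. By [13], an n-point space of doubling constant λ embeds into ℓ₂, and hence into ℓ₁, with distortion O(√(log λ · log n)).

**Theorem 14** *There is a constant λ₀ such that, for all n ≥ λ ≥ λ₀, some metric space with at most n points and doubling constant at most λ requires distortion Ω(√(log λ · log n)) in ℓ₁.*

**Proof.** Take the sheets, frames, capacities and demands of Section 3, but make fewer identifications. Identify point p of sheet z with the same point of sheet z′ only when p lies on a frame of some level b and type i, the sheets agree outside coordinate b, and z_b ∼_i z′_b. Give every edge length 1.

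The proof of Lemma 6 used only agreement on frames, so it still applies. Estimate (5) is immediate. Coordinate b can change only on frames of level b, so the alternation argument for (6) also applies. As in Theorem 13, the distortion is Ω(d√T). The space has 2^{O(dT)} points.

We claim that its doubling constant is 2^{O(d)}. The graph X has diameter O(d). So coordinate b can be changed arbitrarily by walking to a block of level b in the current (b − 1)-cell, moving O(d) times between its two frames, and walking back. This costs at most C₂r_{b−1}, for a constant C₂.

Consider a ball of radius ρ ≥ 1. Call coordinate b *coarse* if r_b > 2ρ, and *fine* if C₂r_{b−1} ≤ ρ/8. Only O(1) coordinates are neither. All fine coordinates together can be changed at cost at most ρ/4.

If b < b′ are both coarse, the frames of levels b and b′ are at distance at least r_{b′−1}/3 > 2ρ in the plane. So the projection of the ball to the plane meets frames of at most one coarse level. Along paths of length at most ρ from the center, all other coarse coordinates stay fixed.

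Cover the projection of the ball by O(1) squares of ℓ₁ diameter at most ρ/4. Fix one such square, and fix the values of the O(1) non-fine coordinates that can vary. The corresponding part of the ball has diameter at most ρ/2. There are |Z|^{O(1)} = 2^{O(d)} such parts, which proves the claim.

Choose a constant C′ such that the doubling constant is at most 2^{C′d} and the number of points is at most 2^{C′dT}. Put λ₀ = 2^{C′}, d = ⌊(log λ)/C′⌋ and T = ⌊(log n)/(C′d)⌋. Then d, T ≥ 1, and d√T = Ω(√(log λ · log n)). ∎

**Remark.** For constant λ, Theorem 14 recovers the Ω(√log n) bound for doubling spaces that follows from [19], by an elementary argument.
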